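\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{defn}[thm]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Differentially Private Multi-Sampling at Additive Cost\\from Any Accurate Single-Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private (DP) single-sampler consumes $n$ samples from an unknown distribution and approximates one fresh sample. Cheu and Nayak asked for the cost of producing $m$ samples. Their general reduction repeats an accurate single-sampler and consumes $m\cdot n$ samples. Later savings have relied on the structure of particular families, such as Gaussians.

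We show that, for every class of distributions, the cost is additive. A single-sampler whose error and $\delta$ are inverse-polynomially small yields an $(\eps,\delta)$-DP algorithm that turns $m+\tilde O(n^4/\eps^4)$ samples into $m$ synthetic ones, jointly close in total variation to a real dataset. For large $m$, it can even produce more samples than it consumes. The proof rests on a structure theorem: a class that can be privately sampled to high accuracy is locally an exponential family with a bounded sufficient statistic.

We also give two lower bounds. The additive overhead can be $\tilde\Omega(n^3)$. And if the outputs must be exactly independent, then $m\cdot n$ is optimal up to a logarithmic factor.
\end{abstract}

\section{Introduction}

Synthetic data is most useful when it can stand in for real data in any analysis. If a differentially private (DP) algorithm \cite{DMNS06} emits $m$ records whose joint distribution is close to that of $m$ fresh samples, then every statistical procedure can be run on them with nearly its usual guarantee. The basic question is how many real records such an algorithm needs.

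Raskhodnikova et al.\ \cite{RSSS21} introduced the case $m=1$, now called \emph{single-sampling}. It is often much cheaper than learning, and its cost often grows only polylogarithmically in the inverse of the error. This is so for Gaussians with known covariance \cite{GHKM23} and with arbitrary covariance \cite{IKM25}. Cheu and Nayak \cite{CN24} initiated the study of $m>1$. For a general class, they run a single-sampler with error $\alpha/m$ on $m$ disjoint datasets, at a cost of $m\cdot n$. Their definitions require exactly independent outputs, and they ask what can be gained by requiring only that the joint distribution be accurate. We call this objective \emph{joint multi-sampling}.

Two recent works address it. Afzali et al.\ \cite{AAB26} build a joint multi-sampler for every learnable class. They learn to error $O(\alpha/m)$, which takes order $m^2$ samples even for a one-dimensional Gaussian. Zare Moayedi, Yassaee and Ebrahimi \cite{ZYE26} show that $\tilde\Theta(m+d\sqrt m/\eps)$ samples are necessary and sufficient for $d$-dimensional Gaussians when $\delta$ is small. They also show that, for Gaussians, dependence among the outputs saves at most logarithmic factors. Their algorithm uses the sufficient statistics and the symmetries of the family.

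This leaves open whether the cost of a private sample can be amortized in a class about which nothing else is known. We show that it can, and that the amortized cost is at most one real record per synthetic record.

\subsection{Our Results and Techniques}

Suppose that a class has a $(1,\beta)$-DP single-sampler with error $\beta$ and sample complexity $n$, where $\beta$ is inverse-polynomially small in $m,n,1/\alpha,1/\eps$ and $\log(1/\delta)$. We assume no parametrization, smoothness or symmetry.

\begin{enumerate}
\item \textbf{An Additive Reduction.} Joint multi-sampling under $(\eps,\delta)$-DP is possible with $m+\tilde O(n^4/\eps^4)$ samples (Theorem~\ref{thm:main}). The coefficient of $m$ is exactly $1$. Hence any task on the class that takes $m$ samples without privacy takes only $\tilde O(n^4/\eps^4)$ more with privacy. Once $m$ is large, the output can be larger than the input by a factor $1+\Omega(\alpha/n)$ (Theorem~\ref{thm:amplify}).

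\item \textbf{Privacy Forces Structure.} The output distribution of a single-sampler is a polynomial in its input distribution. Privacy bounds the coefficients of this polynomial, and accuracy makes each member of the class an approximate fixed point. Taking a logarithm shows that, within Hellinger distance $\Theta(1/n)$ of any member, the class is approximately an exponential family with a bounded, Hilbert-valued sufficient statistic (Theorem~\ref{thm:structure}).

\item \textbf{Noise That Preserves Sufficiency.} We perturb this statistic and resample the data conditioned on the result. Centered noise would destroy sufficiency. Gaussian noise whose mean is the right multiple of the \emph{unknown} natural parameter preserves it exactly, for every $m$. We generate such noise privately from a separate batch of samples, to an accuracy far beyond that with which the batch can estimate the parameter (Lemma~\ref{lem:noise}).

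\item \textbf{Lower Bounds.} The overhead $n^4$ cannot be reduced below $\tilde\Omega(n^3)$ (Theorem~\ref{thm:cubic}). For exactly independent outputs, the repetition of \cite{CN24} is optimal up to a logarithmic factor (Theorem~\ref{thm:independent}). This answers their question for general classes: allowing a slight dependence turns a product into a sum.
\end{enumerate}

Table~\ref{tab:results} collects the bounds. Tildes hide factors polylogarithmic in $m,n,1/\alpha,1/\eps,1/\delta$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
 & upper bound, every class & lower bound, some class\\ \hline
Independent & $m\cdot n$ & $\Omega(m\cdot n/\log(1/\beta))$\\
outputs & \cite{CN24} & Thm.~\ref{thm:independent}\\ \hline
Jointly accurate & $m+\tilde O(n^4/\eps^4)$ & $m+\tilde\Omega(n^3)$ at $m=\tilde\Theta(n^4)$\\
outputs & Thm.~\ref{thm:main} & Thm.~\ref{thm:cubic}\\ \hline
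\end{tabular}
\caption{The cost of $m$ private samples in terms of the cost $n$ of one highly accurate private sample. The lower bounds hold for $\eps=1$, constant error and inverse-polynomial $\delta$.}
\label{tab:results}
\end{table}

Several ingredients have precedents. Perturbing sufficient statistics is standard in DP \cite{FGWC16}, as is Gaussian noise in a Hilbert space \cite{HRW13}. Generating data from an exactly or approximately sufficient statistic appears in \cite{AC20,BJ22,AGHSV22,ZYE26}. We find a reference distribution by private selection from a locally small cover, following \cite{BKSW19}. Our noise generator is in the spirit of Bernoulli factories \cite{KO94}, and enlarging a dataset by mixing in draws from an estimate is due to \cite{AGSV20,AGHSV22}. Our main contribution is to extract the sufficient statistic, the cover and the noise from an arbitrary single-sampler.

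\subsection{Open Questions}
\begin{itemize}
\item Our bounds place the exponent of the overhead between $3$ and $4$. What is its value?
\item Our reduction concerns sample complexity and is not computationally efficient. Does an efficient single-sampler yield an efficient multi-sampler with additive overhead?
\item Is there a general additive reduction that preserves pure DP?
\end{itemize}

\section{Preliminaries}

The domain $\cX$ is a standard Borel space. To avoid measurability issues, the members of a class $\cD$ have densities with respect to a common $\sigma$-finite measure. Thus $\cD$ is separable in the distances below. Logarithms are natural.

\subsection{Measuring Closeness of Distributions}

We write $\norm{\mu}_1$ for the total variation norm of a signed measure, so that $\TV(P,Q)=\frac12\norm{P-Q}_1$. The measure with density $u$ relative to $Q$ is $uQ$, and $\norm{u}_Q$ is the $L^2(Q)$ norm. The \emph{Hellinger distance} between finite nonnegative measures is
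$$H(\mu,\mu'):=\Big(\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\Big)^{1/2}.$$
Its square is jointly convex and is at most $\norm{\mu-\mu'}_1$. For distributions, $\TV(P^{\otimes t},Q^{\otimes t})\le\sqrt t\,H(P,Q)$.

\subsection{Differential Privacy}

Two datasets of equal size are \emph{neighbors} if they differ in one record.

\begin{defn}[Approximate DP]
An algorithm $A$ is $(\eps,\delta)$-DP if $\Pr[A(X)\in E]\le e^\eps\Pr[A(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$.
\end{defn}

If $A$ is $(1,\beta)$-DP and $X,X'$ differ in at most $j$ records, iterating the definition gives \emph{group privacy}: $\Pr[A(X)\in E]\le e^j(\Pr[A(X')\in E]+\beta)$.

\subsubsection{Gaussian Noise in Hilbert Space}

We regard every separable Hilbert space as a subspace of $\ell_2$. Let $\nu$ be the distribution of an infinite sequence $\xi$ of independent standard Gaussians. For $v\in\ell_2$, the series $\ip{v,\xi}=\sum_iv_i\xi_i$ converges almost surely. Let $\nu_v$ be the distribution of $\xi+v$. Let $W_j(v_1,\dots,v_j)\in L^2(\nu)$ be the Wick product of $\ip{v_1,\xi},\dots,\ip{v_j,\xi}$, with $W_0=1$. We use only the following properties.

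\begin{fact}[See \cite{Jan97}]\label{fact:wick}
For $j\ge1$, $W_j$ is multilinear, has $\nu$-mean zero, and satisfies
$$\norm{W_j(v_1,\dots,v_j)}_{L^p(\nu)}\le(p-1)^{j/2}\sqrt{j!}\,\prod_i\norm{v_i}\qquad(p\ge2).$$
Moreover, $\dfrac{d\nu_v}{d\nu}=\exp\big(\ip{v,\xi}-\norm v^2/2\big)=\sum_{j\ge0}W_j(v,\dots,v)/j!$.
\end{fact}

\subsection{Definitions of Sampling Tasks}

In each definition, an algorithm with sample complexity $N$ receives $N$ independent samples from $P$, and the guarantee must hold for every $P\in\cD$. The distribution of the output includes the randomness of the input. Privacy is required on all datasets.

\begin{defn}[Single-Sampling \cite{RSSS21}]
An \emph{$\alpha$-sampler} outputs one point whose distribution is within $\alpha$ of $P$ in TV distance.
\end{defn}

\begin{defn}[Weak and Strong Multi-Sampling \cite{CN24}]
A \emph{weak $(m,\alpha)$-sampler} has output distribution exactly $\hat P^{\otimes m}$, for some $\hat P$ with $\TV(\hat P,P)\le\alpha$. It is \emph{strong} if also $\TV(\hat P^{\otimes m},P^{\otimes m})\le\alpha$.
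\end{defn}

\begin{defn}[Joint Multi-Sampling]
A \emph{joint $(m,\alpha)$-sampler} outputs $m$ points whose joint distribution is within $\alpha$ of $P^{\otimes m}$ in TV distance.
\end{defn}

The last notion is called qualitatively weak multi-sampling in \cite{CN24}.

\section{A DP Multi-Sampling Algorithm for Arbitrary Classes}

\begin{thm}[From Single-Sampling to Joint Multi-Sampling]\label{thm:main}
The following holds for every sufficiently large absolute constant $C$. Let $m,n\ge1$ be integers, let $\eps,\delta,\alpha\in(0,1]$, and put
$$b=\Big\lceil C\,\frac{n^4}{\eps^4}\log^6\frac{2mn}{\alpha\eps\delta}\Big\rceil .$$
Suppose $\cD$ has a $(1,\beta)$-DP $\beta$-sampler with sample complexity $n$, where $\beta\le\alpha/(Cn(m+b))$. Then $\cD$ has an $(\eps,\delta)$-DP joint $(m,\alpha)$-sampler with sample complexity $m+b$.
\end{thm}

Throughout this section, $A$ is the given single-sampler. By permuting its input at random, we may assume that it is symmetric. For a large absolute constant $C_0$, set
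$$k=\Big\lceil C_0\log\frac{2mn}{\alpha\eps\delta}\Big\rceil,\quad
\rho=\frac{\eps^2}{10^5nk},\quad
s=\Big\lceil\frac{10^4n^2k}{\rho^2}\Big\rceil,\quad
\kappa=\frac{\eps}{12\sqrt k},\quad
\eta=5\beta+2^{-k}.$$
Note that $s=O(n^4k^3/\eps^4)$. Choosing first $C_0$ and then $C$ large enough ensures
\begin{equation}\label{eq:params}
k\ge2,\qquad(k^3+1)s\le b,\qquad2^{-k}\le\frac{\eps\delta}4,\qquad\eta\le\frac{\alpha}{100\,n(m+s)}.
\end{equation}
In particular, $\sqrt\eta\le\rho$.

\subsection{The Class Is Locally an Exponential Family}

Fix a reference distribution $Q\in\cD$. For $0\le j\le n$ and $x\in\cX^j$, let $A_j(x)$ be the output distribution of $A$ when its first $j$ inputs are $x$ and the others are drawn independently from $Q$. By group privacy and accuracy, every event $E$ satisfies
$$A_j(x)(E)\le e^j(A_0(E)+\beta)\le e^j(Q(E)+2\beta).$$
Take a jointly measurable version of the $Q$-density of the absolutely continuous part of $A_j(x)$, and let $a_j(x,\cdot)$ be its minimum with $e^j$. Then
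\begin{equation}\label{eq:aj}
0\le a_j(x,y)\le e^j,\qquad\norm{A_j(x)-a_j(x,\cdot)Q}_1\le2e^j\beta .
\end{equation}
Put $a_j=0$ for $j>n$. For a signed measure $\Delta$, define
$$g_\Delta(y):=\sum_{j=1}^k\binom nj\int a_j(x,y)\,d\Delta^{\otimes j}(x).$$
We have $\binom nje^j\le(3n)^j/j!$. So if $\norm\Delta_1,\norm{\Delta'}_1\le1/(50n)$, then at every point
\begin{equation}\label{eq:g}
|g_\Delta|\le e^{0.06}-1\le\tfrac12,\qquad|g_\Delta-g_{\Delta'}|\le4n\norm{\Delta-\Delta'}_1 .
\end{equation}

\begin{lem}\label{lem:ratio}
Let $P\in\cD$ satisfy $H(P,Q)\le1/(200n)$, and let $u_P:=g_{P-Q}$. Then
$$|u_P|\le\tfrac12,\qquad\norm{P-(1+u_P)Q}_1\le\eta,\qquad\norm{u_P}_Q\le3\big(H(P,Q)+\sqrt\eta\big).$$
\end{lem}
\begin{proof}
Let $\Delta=P-Q$, so that $\norm\Delta_1\le1/(100n)$. The first claim follows from \eqref{eq:g}. By expanding $(Q+\Delta)^{\otimes n}$ and using symmetry, the output distribution of $A$ on $P^{\otimes n}$ is
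$$A_0+\sum_{j=1}^n\binom nj\int A_j(x)\,d\Delta^{\otimes j}(x).$$
In $\norm\cdot_1$, this is within $2\beta$ of $P$, and $A_0$ is within $2\beta$ of $Q$. The terms with $j>k$ have total norm at most $\sum_{j>k}100^{-j}\le2^{-k}$. By \eqref{eq:aj}, replacing $A_j(x)$ with $a_j(x,\cdot)Q$ in the other terms costs at most $2\beta(e^{0.03}-1)\le\beta$. This proves the second claim.

Finally, $|u_P|\le3|\sqrt{1+u_P}-1|$. Hence $\norm{u_P}_Q\le3H((1+u_P)Q,Q)\le3(H(P,Q)+\sqrt\eta)$.
\end{proof}

Let $\mathcal H=\bigoplus_{j=1}^kL^2(Q^{\otimes j})$. For $P$ as in Lemma~\ref{lem:ratio}, define
$$\theta_P:=\big((8n)^j\,u_P^{\otimes j}\big)_{j=1}^k\in\mathcal H.$$

\begin{thm}[Structure Theorem]\label{thm:structure}
For each $Q\in\cD$ there is a measurable $\phi:\cX\to\mathcal H$, with $\norm{\phi(y)}\le1$ for all $y$, that has the following property. Let $Q_\theta$ be the distribution proportional to $e^{\ip{\theta,\phi}}Q$. Then every $P\in\cD$ with $H(P,Q)\le1/(200n)$ satisfies $\TV(P,Q_{\theta_P})\le11n\eta$.
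\end{thm}
\begin{proof}
For $j\le k$, let $f_j(y)=\binom nja_j(\cdot,y)\in L^2(Q^{\otimes j})$. Its norm is at most $(3n)^j/j!$. For $u\in L^2(Q)$ we have $g_{uQ}(y)=\sum_{j\le k}\ip{u^{\otimes j},f_j(y)}$. We substitute this into the power series of $\log(1+z)$. The coefficient of degree $j\ge1$ is
$$c_j(y):=\sum_{r\ge1}\frac{(-1)^{r+1}}r\sum_{\substack{j_1+\dots+j_r=j\\1\le j_1,\dots,j_r\le k}}f_{j_1}(y)\otimes\dots\otimes f_{j_r}(y).$$
Norms multiply under tensor products, so
\begin{equation}\label{eq:majorant}
\sum_{j\ge1}\frac{\norm{c_j(y)}}{(8n)^j}\le\sum_{r\ge1}\frac{(e^{3/8}-1)^r}r=-\log(2-e^{3/8})<1 .
\end{equation}
Thus $\phi(y):=((8n)^{-j}c_j(y))_{j=1}^k$ has norm at most $1$. It does not depend on $P$.

Now take $u=u_P$. Lemma~\ref{lem:ratio} gives $8n\norm u_Q\le\frac12$. The bound behind \eqref{eq:majorant} justifies rearranging the series, so $\log(1+g_{uQ})=\sum_{j\ge1}\ip{u^{\otimes j},c_j}$. The first $k$ terms sum to $\ip{\theta_P,\phi}$, and the others contribute at most $2^{-k}$ in absolute value.

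Next, $u$ is an approximate fixed point. Since $u=g_{P-Q}$ and $\norm{uQ-(P-Q)}_1\le\eta$, \eqref{eq:g} gives $|g_{uQ}-u|\le4n\eta$. The logarithm is $2$-Lipschitz on $[\frac12,\infty)$, so at every point
$$|\log(1+u)-\ip{\theta_P,\phi}|\le8n\eta+2^{-k}\le9n\eta .$$
It follows that $\norm{e^{\ip{\theta_P,\phi}}Q-P}_1\le(e^{9n\eta}-1)(1+\eta)+\eta\le11n\eta$. Normalizing the first measure at most doubles this norm, and TV distance is half the norm.
\end{proof}

\subsection{Building-block: Selecting the Reference Distribution}

We must find, privately, a $Q\in\cD$ near $P$. We first show that $A$ yields a stable learner. For $S\in\cX^t$, let $R_S$ be the output distribution of $A$ on $n$ records of $S$ chosen uniformly without replacement.

\begin{lem}\label{lem:learn}
Let $2n\le t\le m+s$. For neighbors $S,S'\in\cX^t$, we have $H(R_S,R_{S'})\le6n/t$. For $P\in\cD$ and $S\sim P^{\otimes t}$, we have $\E H(R_S,P)\le8n/\sqrt t$.
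\end{lem}
\begin{proof}
Let $p=n/t$, so that $\beta\le p\le\frac12$. Suppose $S,S'$ differ at index $i$. Write $R_S=(1-p)\mu+p\mu'$, where $\mu$ conditions on $i$ being omitted and $\mu'$ on $i$ being chosen. Exchanging $i$ for a uniformly random unchosen index turns the second experiment into the first. Hence $\mu'(E)\le e\mu(E)+\beta$ for all $E$. So $\mu'$ is the sum of a measure bounded by $e\mu$ and a measure of mass at most $\beta$, and
$$H(R_S,(1-p)\mu)\le\sqrt{p\beta}+\sqrt{1-p+ep}-\sqrt{1-p}\le3p .$$
The same holds for $S'$ with the same $\mu$, which proves the first claim.

Enflo's inequality \cite{Enf69} states that a map $f$ from $\{\pm1\}^t$ to a Hilbert space satisfies $\E\norm{f(\sigma)-f(-\sigma)}^2\le\sum_i\E\norm{f(\sigma)-f(\sigma^{(i)})}^2$. Here $\sigma$ is uniform and $\sigma^{(i)}$ has coordinate $i$ flipped. Apply it to the square-root densities of $R_T$, where $T$ ranges over the $2^t$ hybrids of $S$ and an independent copy $\tilde S$. Each antipodal pair is distributed as $(S,\tilde S)$, so $\E H^2(R_S,R_{\tilde S})\le36n^2/t$. By convexity, the same bound holds with $\E R_{\tilde S}$ in place of $R_{\tilde S}$. Finally, accuracy of $A$ gives $H(\E R_{\tilde S},P)\le\sqrt{2\beta}\le2n/\sqrt t$.
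\end{proof}

Let $\cC\subseteq\cD$ be a maximal set whose members are at Hellinger distance at least $\rho$ from one another. It is countable, and every member of $\cD$ is within $\rho$ of a member of $\cC$.

\begin{lem}\label{lem:packing}
For each $Q\in\cC$, at most $M:=\exp(3\cdot10^6n^2)$ members of $\cC$ are within Hellinger distance $8\rho$ of $Q$.
\end{lem}
\begin{proof}
Let $t=\lceil(64n/\rho)^2\rceil\le s$. For each such member $P$, let $E_P=\{S\in\cX^t:H(R_S,P)<\rho/2\}$. These events are disjoint. Lemma~\ref{lem:learn} and Markov's inequality give $P^{\otimes t}(E_P)\ge\frac34$.

By Lemma~\ref{lem:ratio}, the measure $((1+u_P)Q)^{\otimes t}$ is within $(1+\eta)^t-1\le\frac14$ of $P^{\otimes t}$ in norm. So it gives $E_P$ mass at least $\frac12$. The same lemma shows
$$\int(1+u_P)^2\,dQ\le1+2\eta+(27\rho)^2\le1+731\rho^2 .$$
By Cauchy--Schwarz, $Q^{\otimes t}(E_P)\ge\frac14e^{-731\rho^2t}\ge1/M$.
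\end{proof}

\begin{lem}\label{lem:select}
There is an $(\eps,\delta)$-DP algorithm $\mathsf{Select}:\cX^s\to\cC\cup\{\bot\}$ such that, on input from $P^{\otimes s}$ with $P\in\cD$, it returns some $Q$ with $H(P,Q)\le5\rho$ except with probability $2\cdot2^{-k}$.
\end{lem}
\begin{proof}
Let $\lambda=\eps s/(24n)$. The algorithm samples in proportion to the weights
$$\omega_S(Q)=\max\big\{0,\ e^{\lambda(4\rho-H(R_S,Q))}-1\big\},\qquad\omega_S(\bot)=2^kM .$$

We begin with privacy. For any $S$, the members of $\cC$ with positive weight are within $8\rho$ of one another, so there are at most $M$ of them. For neighbors $S,S'$, Lemma~\ref{lem:learn} gives $\omega_S(Q)+1\le e^{\eps/4}(\omega_{S'}(Q)+1)$. Hence every set $E$ of outputs has $\omega_S(E)\le e^{\eps/4}\omega_{S'}(E)+M$. The total weights are at least $2^kM$, so their ratio is at most $e^{\eps/4}+2^{-k}\le e^{\eps/2}$. The algorithm is therefore $(3\eps/4,2^{-k})$-DP.

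For accuracy, Lemma~\ref{lem:learn} gives $\E H(R_S,P)\le\rho/2$. By McDiarmid's inequality, $H(R_S,P)\le\rho$ except with probability $\exp(-\rho^2s/(72n^2))\le2^{-k}$. In that case every $Q$ of positive weight is within $5\rho$ of $P$, and some $Q$ has weight at least $e^{2\lambda\rho}-1$. Since $\lambda\rho\ge4\cdot10^7n^2k^2$, this weight exceeds $2^k\omega_S(\bot)$.
\end{proof}

\subsection{Building-block: Gaussian Noise with an Unknown Mean}

Our next goal is to sample from $\nu_{\theta_P/\kappa}$ without knowing $P$. We start with an unbiased estimate of $\theta_P$.

\begin{lem}\label{lem:estimate}
For each $Q\in\cD$ there is a map $\hat\theta:\cX^{k^2s}\to\mathcal H$ with the following property. On independent samples from any $P\in\cD$ with $H(P,Q)\le5\rho$,
$$\E\hat\theta=\theta_P,\qquad(\E\norm{\hat\theta}^k)^{1/k}\le200n\rho .$$
\end{lem}
\begin{proof}
Let $\hat P_1,\dots,\hat P_k$ be the empirical distributions of $k$ disjoint batches of size $s$. Define
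$$\hat u(y):=\sum_{j=1}^k\binom nj\int a_j(x,y)\;d\bigotimes_{i=1}^j(\hat P_i-Q)(x).$$
By independence, $\E\hat u=u_P$.

Put $\sigma=2\sqrt{k/s}\le\rho/(50n)$ and $D=\norm{P-Q}_1\le10\rho$. By symmetrization and Khintchine's inequality, every bounded $f:\cX\to\mathbb R$ satisfies $\E|\int f\,d(\hat P_i-P)|^k\le\sigma^k\int|f|^k\,dP$. Applying this to one batch at a time, conditionally on the others, gives
$$\Big(\E\Big|\int f\,d\bigotimes_{i\in I}(\hat P_i-P)\Big|^k\Big)^{1/k}\le\sigma^{|I|}\sup|f|\qquad\text{for bounded }f:\cX^I\to\mathbb R .$$
Expand each factor of $\hat u$ as $(\hat P_i-P)+(P-Q)$. The terms with no factor $\hat P_i-P$ sum to $u_P$. So for every $y$,
$$(\E|\hat u(y)-u_P(y)|^k)^{1/k}\le\sum_{j\ge1}\frac{(3n)^j}{j!}\big((\sigma+D)^j-D^j\big)\le4n\sigma\le\rho .$$
Jensen's inequality and Fubini's theorem give $\E\norm{\hat u-u_P}_Q^k\le\rho^k$. Lemma~\ref{lem:ratio} gives $\norm{u_P}_Q\le18\rho$, so $(\E\norm{\hat u}_Q^k)^{1/k}\le19\rho$.

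Compute $k$ independent copies $\hat u_1,\dots,\hat u_k$, and let $\hat\theta=((8n)^j\,\hat u_1\otimes\dots\otimes\hat u_j)_{j=1}^k$. Its mean is $\theta_P$, and $(\E\norm{\hat\theta}^k)^{1/k}\le\sum_{j\ge1}(152n\rho)^j\le200n\rho$.
\end{proof}

Adding Gaussian noise to an estimate would give the right mean but the wrong distribution. We instead estimate the \emph{density} of the desired noise with negligible bias, and sample from the estimate.

\begin{lem}\label{lem:noise}
There is a randomized map $\mathsf{Noise}:(\ell_2)^k\to\mathbb R^{\mathbb N}$ with two properties.
\begin{enumerate}
\item On every input, its output has a $\nu$-density with values in $[e^{-\eps/4},e^{\eps/4}]$.
\item If $v_1,\dots,v_k$ are i.i.d.\ with mean $v$ and $(\E\norm{v_1}^k)^{1/k}\le\eps/(40\sqrt k)$, then the overall distribution of its output is within $2^{-k}$ of $\nu_v$ in TV distance.
\end{enumerate}
\end{lem}
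\begin{proof}
Let $\tau=\eps/10$ and
$$w:=\sum_{j=0}^k\frac{W_j(v_1,\dots,v_j)}{j!},\qquad\text{so that }\int w\,d\nu=1 .$$
Let $\bar w$ be $w$ clipped to $[1-\tau,1+\tau]$. The output is drawn from the density $\tilde w=\bar w/\int\bar w\,d\nu$. The first property holds because $(1+\tau)/(1-\tau)\le e^{\eps/4}$.

For the second, Fact~\ref{fact:wick} and independence give
$$\Big(\E\int|w-1|^k\,d\nu\Big)^{1/k}\le\sum_{j\ge1}k^{j/2}\Big(\frac\eps{40\sqrt k}\Big)^j\le\frac\tau2 .$$
Since $|w-\bar w|\le\tau(|w-1|/\tau)^k$, we get $\E\int|w-\bar w|\,d\nu\le\tau2^{-k}$. Also $\int|\tilde w-\bar w|\,d\nu=|\int(w-\bar w)\,d\nu|$. Hence $\E\int|\tilde w-w|\,d\nu\le2^{-k}$.

By multilinearity and independence, $\E w=\sum_{j\le k}W_j(v,\dots,v)/j!$. By Fact~\ref{fact:wick}, this is within $\sum_{j>k}\norm v^j\le2^{-k}$ of $d\nu_v/d\nu$ in $L^2(\nu)$. So $\E\tilde w$ is within $2\cdot2^{-k}$ of $d\nu_v/d\nu$ in $L^1(\nu)$.
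\end{proof}

\subsection{Joint Multi-Sampling}

For $Q\in\cC$, with its statistic $\phi$, consider the data-independent experiment
\begin{equation}\label{eq:reference}
(X,\xi)\sim Q^{\otimes m}\otimes\nu,\qquad Z=\kappa\sum_{i=1}^m\phi(X_i)+\xi .
\end{equation}
Let $K_Q(z)$ be a regular conditional distribution of $X$ given $Z=z$, defined for all $z$.

\begin{algorithm}[ht]
\caption{The Joint Multi-Sampler}\label{alg:main}
\textbf{Input:} disjoint datasets $S\in\cX^s$, $S_1,\dots,S_k\in\cX^{k^2s}$ and $X\in\cX^m$\\
\textbf{Output:} $Y\in\cX^m$
\begin{enumerate}\itemsep0pt
\item $Q\gets\mathsf{Select}(S)$. If $Q=\bot$, return a fixed element of $\cX^m$.
\item Let $\phi$ and $\hat\theta$ be the maps associated with $Q$.
\item $\xi\gets\mathsf{Noise}\big(\hat\theta(S_1)/\kappa,\dots,\hat\theta(S_k)/\kappa\big)$.
\item $Z\gets\kappa\sum_{i=1}^m\phi(X_i)+\xi$.
\item Return $Y\sim K_Q(Z)$.
\end{enumerate}
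\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:params}, Algorithm~\ref{alg:main} uses at most $m+b$ samples.

We first prove privacy. The output is a post-processing of $(Q,Z)$. A change in $S$ is covered by Lemma~\ref{lem:select}. Otherwise the distribution of $Q$ is unaffected, and we condition on it. A change in some $S_i$ alters the density of $\xi$ by a factor of at most $e^{\eps/2}$, by Lemma~\ref{lem:noise}.

A change in $X$ moves $h=\kappa\sum_i\phi(X_i)$ to some $h'$ with $r:=\norm{h-h'}\le\eps/(6\sqrt k)$. Under $\nu_h$, the variable $\log(d\nu_h/d\nu_{h'})$ is $N(r^2/2,r^2)$. It exceeds $\eps/2$ with probability at most $e^{-2k}$. Let $Z'$ be the statistic in the neighboring execution. For every event $E$,
$$\Pr[Z\in E]\le e^{\eps/4}\nu_h(E)\le e^{\eps/4}\big(e^{\eps/2}\nu_{h'}(E)+e^{-2k}\big)\le e^\eps\Pr[Z'\in E]+\delta .$$

We now prove accuracy. Condition on any $Q$ with $H(P,Q)\le5\rho$, and write $\theta=\theta_P$. Since $200n\rho/\kappa\le\eps/(40\sqrt k)$, Lemmas~\ref{lem:estimate} and~\ref{lem:noise} show that $\xi$ is within $2^{-k}$ of $\nu_{\theta/\kappa}$. It is independent of $X$. By Theorem~\ref{thm:structure}, the pair $(X,\xi)$ is within $11mn\eta+2^{-k}$ of the ideal distribution $Q_\theta^{\otimes m}\otimes\nu_{\theta/\kappa}$.

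Relative to \eqref{eq:reference}, the ideal distribution has density proportional to
$$\exp\Big(\sum_{i=1}^m\ip{\theta,\phi(X_i)}+\ip{\theta/\kappa,\xi}\Big)=\exp\big(\ip{\theta/\kappa,Z}\big).$$
This is a function of $Z$ alone. So under the ideal distribution, the conditional distribution of $X$ given $Z$ is still $K_Q(Z)$. The output $Y$ then has the same distribution as $X$, which is $Q_\theta^{\otimes m}$.

One more use of Theorem~\ref{thm:structure} compares $Q_\theta^{\otimes m}$ with $P^{\otimes m}$. Including the failure probability of $\mathsf{Select}$, the total error is at most $22mn\eta+3\cdot2^{-k}\le\alpha/4$.
\end{proof}

The theorem is useful when $n$ grows slowly with $1/\beta$. In the polylogarithmic regime, it makes the two sampling tasks equivalent.

\begin{coro}
For a sequence of classes $(\cD_d)_{d\ge1}$, the following are equivalent.
\begin{enumerate}
\item For all $d$ and $\beta$, $\cD_d$ has a $(1,\beta)$-DP $\beta$-sampler with sample complexity $\mathrm{poly}(d,\log\frac1\beta)$.
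\item For all $d,m,\eps,\delta,\alpha$, $\cD_d$ has an $(\eps,\delta)$-DP joint $(m,\alpha)$-sampler with sample complexity $m+\mathrm{poly}(d,\frac1\eps,\log\frac m{\alpha\delta})$.
\end{enumerate}
\end{coro}
\begin{proof}
Given the first statement, apply Theorem~\ref{thm:main} with $\beta$ a sufficiently large constant power of $\alpha\eps\delta/(2dm)$. Given the second, take $m=1$, $\eps=1$ and $\alpha=\delta=\beta$.
\end{proof}

\subsection{Producing More Samples Than Are Consumed}

\begin{thm}\label{thm:amplify}
In the setting of Theorem~\ref{thm:main}, suppose also that $m\ge Cn^4/\alpha^2$. Then the sample complexity can be lowered to $m-\lfloor\alpha m/(4000n)\rfloor+b$.
\end{thm}
\begin{proof}
Let $q=\alpha/(1000n)$, $r=\lfloor qm/4\rfloor$ and $t=\lfloor m/2\rfloor$. Run Algorithm~\ref{alg:main} with the same $k,\rho,s,\kappa$ to obtain $m-r$ points with error at most $\alpha/4$. By post-processing, it suffices to turn $m-r$ true samples into $m$ samples with error $\alpha/2$, without privacy.

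Let $S$ be the first $t$ samples. From a countable dense subset of $\cD$, choose $Q$ that minimizes $H(R_S,Q)$ to within $n/\sqrt t$. By Lemma~\ref{lem:learn}, $h:=H(P,Q)$ has mean at most $17n/\sqrt t\le30n/\sqrt m$. Output $S$, followed by $m-t$ more points. Each is independently a draw from $Q$ with probability $q$, and otherwise the next unused sample. We run out only if fewer than $r$ points come from $Q$. By a Chernoff bound, this has probability at most $e^{-qm/16}$.

With an unlimited supply, the last $m-t$ points would be i.i.d.\ from $P'=(1-q)P+qQ$, given $S$. If $h\le1/(200n)$, apply Lemma~\ref{lem:ratio} with $P$ as the reference distribution. It gives $u$ with $\norm{P'-(1+qu)P}_1\le q\eta$ and $\norm u_P\le3(h+\sqrt\eta)$. Hence
$$H(P',P)\le\sqrt{q\eta}+q\norm u_P\le3qh+4\sqrt{q\eta}.$$
By Markov's inequality, $h>1/(200n)$ has probability at most $6000n^2/\sqrt m$. The error of this step is therefore at most
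$$\frac{6000n^2}{\sqrt m}+90qn+4\sqrt{q\eta m}+e^{-qm/16}\le\frac\alpha2 .\qedhere$$
\end{proof}

For small constant $\alpha$, the relative gain $\Omega(1/n)$ is optimal up to logarithmic factors. Gaussians with identity covariance have $n=\tilde O(\sqrt d)$ \cite{GHKM23}, and their datasets cannot be enlarged by more than a factor $1+O(1/\sqrt d)$ even without privacy \cite{AGSV20}.

\section{Lower Bounds for Multi-Sampling}

\subsection{A Cubic Lower Bound on the Overhead}

For $\theta\in\mathbb R^d$, let $P_\theta$ be the distribution of $(U,V)=(\theta+G,\ \sigma(\theta+G'))$. Here $G,G'\sim N(0,I)$ and the uniform sign $\sigma$ are independent. Let $\mathcal G_d=\{P_\theta:\norm\theta\le1\}$.

\begin{thm}\label{thm:cubic}
For $\beta\le\frac12$, the class $\mathcal G_d$ has a $(1,\beta)$-DP $\beta$-sampler with sample complexity $O(\sqrt d\log\frac1\beta)$. There are constants $c,c'>0$ such that, for all large $d$ and $m=\lfloor cd^2\rfloor$, every $(1,1/d)$-DP joint $(m,\frac12)$-sampler for $\mathcal G_d$ has sample complexity at least $m+c'd^{3/2}$.
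\end{thm}

With $\beta=d^{-4}$, the hypothesis of Theorem~\ref{thm:main} holds for large $d$, and the overhead is $\Omega(n^3/\log^3n)$.

The idea is that a real dataset locates $\theta$ unusually well along certain random directions. A synthetic dataset must do the same. Privacy forces its good directions to be almost unrelated to those of its input, so the extra precision must be paid for with extra samples.

Draw $\theta\sim N(0,I/m)$, so that $\norm\theta\le1$ with probability $1-o(1)$. In this subsection $C$ denotes absolute constants that do not depend on $c$, and $o(1)$ refers to $d\to\infty$ with $c$ fixed. For a dataset $W=((U_i,V_i))_{i\le r}$ with $m\le r\le2m$, define
$$B_W=\sum_{i=1}^r(V_iV_i^\top-I),\qquad J_W=(r+m)I-B_W .$$
Let $\Lambda=4\sqrt{md}$. Call $W$ \emph{typical} if
$$\norm{B_W}_{\rm op}\le\Lambda,\qquad|\tr B_W|\le d^2,\qquad\norm{B_W}_F^2\ge md^2/2 .$$
For large $d$ we have $\Lambda\le m$. A typical $W$ then has $J_W\succeq mI$, and we put $\mu_W=J_W^{-1}\sum_iU_i$.

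\begin{lem}\label{lem:posterior}
Let $W\sim P_\theta^{\otimes r}$. With probability $1-o(1)$, $W$ is typical and the posterior of $\theta$ given $W$ is within $o(1)$ of $N(\mu_W,J_W^{-1})$ in TV distance.
\end{lem}

We defer the proof to Appendix~\ref{app:posterior}.

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
For the single-sampler, we use the algorithm of \cite{GHKM23} on $t$ of the $U$ components. It clips them to norm $O(\sqrt{d+\log(t/\beta)})$, averages them, and adds $N(0,(1-1/t)I)$. Without clipping, the result would be exactly $N(\theta,I)$, and clipping occurs with probability at most $\beta/2$. This Gaussian mechanism is $(1,\beta)$-DP for some $t=O(\sqrt d\log\frac1\beta)$. Run it on two disjoint batches and give the second output a random sign.

For the lower bound, let a sampler map $X\sim P_\theta^{\otimes N}$ to $Y$. By padding the input, we may assume $N\ge m$. We may also assume $N\le2m$.

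\emph{Privacy limits the correlation.} We use the tracing argument of \cite{DSSUV15}. Let $f(v,y)=|\ip{vv^\top-I,B_y}|$ for typical $y$, and $f(v,y)=0$ otherwise. A typical $y$ has $\norm{B_y}_F\le4d\sqrt m$. Let $V_i$ come from the $i$th input record, and let $Y^{(i)}$ be the output when that record is resampled. Conditioned on $\theta$, privacy gives
$$\E f(V_i,Y)\le e\,\E f(V_i,Y^{(i)})+\frac1d\,\E\sup_yf(V_i,y)\le C(1+\norm\theta^2)\,d\sqrt m .$$
For the first term, we used that $V_i$ is independent of $Y^{(i)}$ and that $\E|\ip{V_iV_i^\top-I,B}|\le C(1+\norm\theta^2)\norm B_F$ for fixed $B$. For the second, we used $\E\norm{V_iV_i^\top-I}_F\le2d+\norm\theta^2$. Sum over $i$ and apply Markov's inequality. Except with probability $0.01$, either $Y$ is atypical or
\begin{equation}\label{eq:corr}
|\ip{B_X,B_Y}|\le Cm^{3/2}d .
\end{equation}

\emph{Accuracy constrains the posteriors.} For typical $Y$, let $T=I-B_Y/\Lambda$, so that $0\preceq T\preceq2I$. Define $\Phi=(\theta-\mu_Y)^\top T(\theta-\mu_Y)$ and $\gamma=30\sqrt d/m$. If $z\sim N(0,J^{-1})$ with $J\succeq mI$, then $z^\top Tz$ has mean $\tr(TJ^{-1})$ and variance at most $8d/m^2$. It is within $\gamma$ of its mean with probability at least $0.99$.

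If $Y$ were a true sample from $P_\theta^{\otimes m}$, then by Lemma~\ref{lem:posterior} the event
$$Y\text{ is typical and }\Phi\le\tr(TJ_Y^{-1})+\gamma$$
would have probability at least $0.99-o(1)$. By accuracy, it has probability at least $0.49-o(1)$ for the sampler's output.

On the other hand, the posterior of $\theta$ given $(X,Y)$ is its posterior given $X$. By Lemma~\ref{lem:posterior}, we may replace it by $N(\mu_X,J_X^{-1})$ at a cost of $o(1)$. Anderson's inequality \cite{And55} states that translating a centered Gaussian cannot increase the probability of a symmetric convex set. So the event that $X,Y$ are typical and $\Phi<\tr(TJ_X^{-1})-\gamma$ has probability at most $0.01+o(1)$. Consequently there exist typical $X,Y$ that satisfy both \eqref{eq:corr} and
\begin{equation}\label{eq:trace}
\tr\big(T(J_X^{-1}-J_Y^{-1})\big)\le2\gamma .
\end{equation}

\emph{Combining the two.} For $|x|\le\frac12$ we have $1+x\le(1-x)^{-1}\le1+x+2x^2$. Therefore
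$$J_X^{-1}\succeq\frac I{N+m}+\frac{B_X}{(N+m)^2},\qquad J_Y^{-1}\preceq\frac I{2m}+\frac{B_Y}{4m^2}+\frac{4d}{m^2}I .$$
Substitute these into \eqref{eq:trace}, multiply by $4m^2$, and use $\tr T\le2d$. This gives
$$\frac{\norm{B_Y}_F^2}\Lambda\le2d(N-m)+|\tr B_X|+|\tr B_Y|+\frac{|\ip{B_X,B_Y}|}\Lambda+32d^2+8m^2\gamma .$$
The left side is at least $\sqrt m\,d^{3/2}/8$. The right side is at most $2d(N-m)+34d^2+Cm\sqrt d$. Thus $N-m\ge(\sqrt c/16-Cc-o(1))\,d^{3/2}$, and a small enough $c$ completes the proof.
\end{proof}

\subsection{Repetition Is Optimal for Independent Outputs}

Theorem~\ref{thm:main} has no analogue for weak or strong multi-sampling, however accurate the single-sampler is. The proof uses the fact that low-degree polynomials cannot distinguish limited independence from full independence, as in quantum query complexity \cite{Zha12}.

\begin{thm}\label{thm:independent}
For all integers $d,m\ge1$ and all $\beta\in(0,\frac12)$, there is a class on a finite domain that has a $(1,\beta)$-DP $\beta$-sampler with sample complexity $O(d\log\frac1\beta)$, while every $(1,\frac1{10md})$-DP weak $(m,\frac14)$-sampler for it has sample complexity at least $md$.
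\end{thm}
\begin{proof}
Fix a prime $p\ge100md$. For $f:\mathbb F_p\to\mathbb F_p$, let $P_f$ be uniform on the graph of $f$. The class consists of all distributions on $\mathbb F_p^2$ within TV distance $\beta/(100d)$ of $P_f$, for some polynomial $f$ of degree less than $d$.

In a batch of $2d$ samples from $P_f$, the expected number of repeated first coordinates is at most $4d^2/p\le d/25$. So, under any member of the class, interpolation recovers $f$ from a batch with probability at least $0.9$. Given $O(\log\frac1\beta)$ batches, the stability-based histogram \cite{BNS16} releases $f$ under $(1,\beta)$-DP, except with probability $\beta/2$. The single-sampler then draws from $P_f$.

Now suppose a weak multi-sampler uses $N<md$ samples $X_1,\dots,X_N$ and outputs $Y_1,\dots,Y_m$. For an arbitrary distribution $P$ on $\mathbb F_p^2$, let $q_y(P)=\Pr[Y_1=y]$. Both $q_y(P)$ and $\Pr[Y_1=\dots=Y_m=y]$ are polynomials of degree at most $N$ in the $p^2-1$ free coordinates of $P$. The second equals $q_y(P)^m$ on the class, which has nonempty interior. So they are equal as polynomials, and $\deg q_y\le N/m<d$.

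It follows that $F(P):=p\sum_yP(y)q_y(P)$ has degree at most $d$. Note that $F(P_f)$ is the probability that $Y_1$ lies on the graph of $f$. Each monomial of $F(P_f)$ depends on at most $d$ values of $f$. The values of a uniformly random polynomial of degree less than $d$ are uniform and $d$-wise independent. Hence $\E F(P_f)$ is the same for such a polynomial as for a uniformly random function. By accuracy, it is at least $\frac34$.

But let $f$ be a uniformly random function. The probability that $Y_1$ is on the graph and is not one of the inputs is at most $1/p$. By resampling $X_i$ and applying privacy, $\Pr[Y_1=X_i]\le e/p+1/(10md)$. Therefore
$$\E F(P_f)\le\frac1p+N\Big(\frac ep+\frac1{10md}\Big)<\frac34,$$
a contradiction.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AAB26} M.~Afzali, H.~Ashtiani, A.~Bie, G.~Kamath, P.~Liu, A.~Mouzakis, V.~Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.
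\bibitem{And55} T.~W.~Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc.\ AMS}, 1955.
\bibitem{AC20} J.~Awan, Z.~Cai. One step to efficient synthetic data. arXiv:2006.02397, 2020.
\bibitem{AGHSV22} B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan, G.~Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.
\bibitem{AGSV20} B.~Axelrod, S.~Garg, V.~Sharan, G.~Valiant. Sample amplification: increasing dataset size even when learning is impossible. \emph{ICML}, 2020.
\bibitem{BJ22} R.~F.~Barber, L.~Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann.\ Statist.}, 2022.
\bibitem{BKSW19} M.~Bun, G.~Kamath, T.~Steinke, Z.~S.~Wu. Private hypothesis selection. \emph{NeurIPS}, 2019.
\bibitem{BNS16} M.~Bun, K.~Nissim, U.~Stemmer. Simultaneous private learning of multiple concepts. \emph{ITCS}, 2016.
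\bibitem{CN24} A.~Cheu, D.~Nayak. Differentially private multi-sampling from distributions. arXiv, December 2024.
\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{DSSUV15} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem{Enf69} P.~Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. \emph{Ark.\ Mat.}, 1969.
\bibitem{FGWC16} J.~Foulds, J.~Geumlek, M.~Welling, K.~Chaudhuri. On the theory and practice of privacy-preserving Bayesian data analysis. \emph{UAI}, 2016.
\bibitem{GHKM23} B.~Ghazi, X.~Hu, R.~Kumar, P.~Manurangsi. On differentially private sampling from Gaussian and product distributions. \emph{NeurIPS}, 2023.
\bibitem{Gro75} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer.\ J.\ Math.}, 1975.
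\bibitem{HRW13} R.~Hall, A.~Rinaldo, L.~Wasserman. Differential privacy for functions and functional data. \emph{JMLR}, 2013.
\bibitem{IKM25} V.~Iverson, G.~Kamath, A.~Mouzakis. Optimal differentially private sampling of unbounded Gaussians. \emph{COLT}, 2025.
\bibitem{Jan97} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KO94} M.~Keane, G.~O'Brien. A Bernoulli factory. \emph{ACM Trans.\ Model.\ Comput.\ Simul.}, 1994.
\bibitem{RSSS21} S.~Raskhodnikova, S.~Sivakumar, A.~Smith, M.~Swanberg. Differentially private sampling from distributions. \emph{NeurIPS}, 2021.
\bibitem{ZYE26} R.~Zare Moayedi, M.~H.~Yassaee, J.~B.~Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146, 2026.
\bibitem{Zha12} M.~Zhandry. Secure identity-based encryption in the quantum random oracle model. \emph{CRYPTO}, 2012.
\end{thebibliography}

\appendix
\section{The Posterior in the Cubic Lower Bound}\label{app:posterior}

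\begin{proof}[Proof of Lemma~\ref{lem:posterior}]
\textbf{Typicality.} Write $V_i=\sigma_i(\theta+G_i')$, $\Gamma=\sum_iG_i'$ and $B_0=\sum_i(G_i'G_i'^\top-I)$. Then
$$B_W=B_0+\theta\Gamma^\top+\Gamma\theta^\top+r\theta\theta^\top .$$
Each of the following holds with probability $1-o(1)$.
\begin{itemize}
\item We have $\norm\theta\le2\sqrt{d/m}$ and $\norm\Gamma\le2\sqrt{rd}$. So $B_W-B_0$ has nuclear norm $O(d)$.
\item The singular values of the $r\times d$ Gaussian matrix with rows $G_i'$ lie within $(1+o(1))\sqrt d$ of $\sqrt r$. So $\norm{B_0}_{\rm op}\le(2+o(1))\sqrt{rd}\le3\sqrt{md}$.
\item We have $|\tr B_0|\le d^2/2$, since $\tr B_0$ has mean $0$ and variance $2rd=o(d^4)$.
\item We have $\norm{B_0}_F^2\ge(1-o(1))rd^2$. Indeed, in each row the sum of squared off-diagonal entries is distributed as a product of independent $\chi^2_r$ and $\chi^2_{d-1}$ variables. Its ratio to $rd$ tends to $1$ in $L^1$, and so does the average of these ratios over the rows.
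\end{itemize}
For large $d$, these four statements imply that $W$ is typical.

\textbf{Gaussian approximation.} Relative to $N(0,I)$, the density of $V_i$ is $e^{-\norm\theta^2/2}\cosh t_i$, where $t_i=\ip{\theta,V_i}$. So the posterior density is proportional to
$$\exp\Big(-\tfrac12\theta^\top J_W\theta+\sum_i\ip{\theta,U_i}-\Psi(\theta)\Big),\qquad\Psi(\theta)=\sum_i\big(\tfrac12t_i^2-\log\cosh t_i\big).$$
The Gaussian logarithmic Sobolev inequality \cite{Gro75} states that, if $\pi_0$ is Gaussian with covariance at most $I/m$, then $\mathrm{KL}(\pi\,\|\,\pi_0)\le\frac1{2m}\E_\pi\norm{\nabla\log(d\pi/d\pi_0)}^2$. For typical $W$, the divergence of the posterior from $N(\mu_W,J_W^{-1})$ is thus at most $\frac1{2m}\E[\norm{\nabla\Psi}^2\mid W]$.

We have $\nabla\Psi=\sum_i(t_i-\tanh t_i)V_i$ and $|t-\tanh t|\le|t|^3$. Given $\theta$, the summands are i.i.d. The component of $V_i$ orthogonal to $\theta$ is centered and independent of $t_i$. So each summand has a mean parallel to $\theta$, of norm at most $C\norm\theta^3(1+\norm\theta)^4$. Its second moment is at most $Cd\norm\theta^6(1+\norm\theta)^8$. Averaging over $\theta$ gives
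$$\frac1{2m}\E\norm{\nabla\Psi}^2\le\frac Cm(m^2+md)\Big(\frac dm\Big)^3=O\Big(\frac{d^3}{m^2}\Big)=o(1).$$
Markov's and Pinsker's inequalities complete the proof.
\end{proof}

\end{document}
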